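\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qh}{Q^{\frac12}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\title{A note on the Karhunen-Lo\`eve truncation error of MAP estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of J.~Li's a priori bound on the
Karhunen-Lo\`eve truncation error in infinite-dimensional Bayesian inverse
problems. The bound is read off from a single difference quotient, which also
yields the best possible constant.
\end{abstract}

\section{Introduction}
In many inverse problems the unknown is a function, and it must be described by
finitely many parameters before anything can be computed. Under a Gaussian
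prior, the usual choice is to keep the leading terms of its
Karhunen-Lo\`eve~(K-L) expansion~\cite{marzouk}. One would like to know, before
solving the problem, how much is lost in this way.

Li (\cite{li}, Theorem~3.3) answered the question for maximum a
posteriori~(MAP) estimators: if the negative log-likelihood is Lipschitz on
bounded sets, the truncation error of every estimator is controlled by the
largest discarded eigenvalue of the prior covariance. The proof in~\cite{li},
which is the only one we know in the literature, compares the objective at a
minimizer with the objective at its truncation. The related question of
convergence under mesh refinement is studied in~\cite{sanz}.

Here we prove the theorem by observing that the truncation error is itself a
slope: it is half the largest slope of the penalty term in the discarded
directions. At a minimizer, that slope cannot exceed the Lipschitz constant of
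the data term in the same directions, and this statement is already the bound.

The underlying principle is classical. In nonsmooth analysis it says that the
proximal subgradients of a Lipschitz function are bounded by its Lipschitz
constant (\cite{clarke}, Chapter~1). For convex losses, first-order conditions
similarly give the quantitative representer theorem of~\cite{devito}. Our
contribution is the application to Li's theorem, and no result from these works
is needed for it.

\section{Problem setup}
We work in the setting of~\cite{li}; see~\cite{stuart} for background. Let $X$
be a real, separable, infinite-dimensional Hilbert space with inner product
$\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The prior $\mu_0$ is a centered
Gaussian measure whose covariance $Q$ is symmetric, positive definite and of
trace class. The posterior $\mu$ is given by
\[
\frac{d\mu}{d\mu_0}(u)\propto\exp(-\Phi(u)).
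\]
MAP estimators are the minimizers of an Onsager-Machlup functional on the
Cameron-Martin space $E=\Qh(X)$~\cite{dashti}. In the normalization
of~\cite{li}, they solve
\begin{equation}\label{e:I}
\min_{u\in E} I(u):=\Phi(u)+\|Q^{-\frac12}u\|^2 .
\end{equation}

We take $\Phi:X\to\R$ to be bounded below. This assumption is tacit
in~\cite{li}, where the model case is a squared residual and the proof uses
$\Phi\ge0$ to bound the minimizers. Example~\ref{ex:lower} shows that the
theorem is false if the assumption is omitted. Neither convexity nor
differentiability of $\Phi$ is assumed.

\section{Karhunen-Lo\`eve truncation}
Since $\Qh$ maps $X$ bijectively onto $E$, the solutions of Eq.~\eqref{e:I} are
exactly the points $u=\Qh x$ for which $x$ solves
\begin{equation}\label{e:J}
\min_{x\in X} J(x):=\Phi(\Qh x)+\|x\|^2 .
\end{equation}
Let $\{e_k\}_{k\in\N}$ be an orthonormal basis of $X$ with
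$Qe_k=\lambda_ke_k$, as provided by the spectral theorem, so that
$\lambda_k>0$ and $\lambda_k\to0$. We write
\[
X_n=\operatorname{span}\{e_1,\dots,e_n\},\qquad
x_n=\sum_{k=1}^n\ip{x}{e_k}e_k,\qquad
\lambda_n^*=\max_{k>n}\lambda_k .
\]
The following is Li's theorem with an explicit constant.

\begin{theorem}\label{th:main}
Let $\Phi$ be bounded below and Lipschitz on bounded sets. Put
$B=\{z\in X:\|z\|^2<\Phi(0)-\inf\Phi+1\}$, and let $L>0$ be a Lipschitz
constant of $\Phi$ on the bounded set $\Qh(B)$. Then every minimizer $x$ of $J$
satisfies, for every $n\in\N$,
\[
\|x-x_n\|\le\frac L2\sqrt{\lambda_n^*}<L\sqrt{\lambda_n^*}.
\]
\end{theorem}

\begin{proof}
Since $J(x)\le J(0)$, the point $x$ lies in the open ball $B$. Hence, for any
unit vector $v$ and all small $t>0$,
\[
0\le\frac{J(x-tv)-J(x)}{t}\le L\|\Qh v\|-2\ip{x}{v}+t .
\]
Letting $t\to0$ gives
\begin{equation}\label{e:slope}
2\ip{x}{v}\le L\|\Qh v\| .
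\end{equation}
Take the supremum over unit vectors $v\in X_n^\perp$. On the left we get
$2\|x-x_n\|$, because $x-x_n$ is the projection of $x$ onto $X_n^\perp$. On the
right we get at most $L\sqrt{\lambda_n^*}$, because
$\|\Qh v\|^2=\sum_{k>n}\lambda_k\ip{v}{e_k}^2\le\lambda_n^*$.
\end{proof}

The comparison with $J(0)$ and the final eigenvalue estimate are shared
with~\cite{li}. Between them, the argument there places $x_n$ and $\Qh x_n$ in
suitable balls, rewrites $J(x)\le J(x_n)$ by Pythagoras' identity, arrives at an
inequality with the error on both sides, and cancels one factor of the error if
it is nonzero. These steps are replaced here by one difference quotient, which
involves neither $n$ nor the eigenbasis, and a supremum. Li's proof is already
short, so the saving in length is modest.

Because $J$ is never evaluated at $x_n$, the proof applies unchanged to every
\emph{local} minimizer in $B$, for which the comparison $J(x)\le J(x_n)$ is not
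available. The non-strict bound also remains valid when $Q$ has zero
eigenvalues.

This completes the proof of the main result, and the rest of the section records
consequences and examples. We first recover the two corollaries of~\cite{li},
with $L/2$ in place of $L$.

\begin{corollary}\label{co:u}
In the setting of Theorem~\ref{th:main}, let $u=\Qh x$ and $u_n=\Qh x_n$. Then
\[
\|u-u_n\|\le\frac L2\lambda_n^*,\qquad
\min_XJ\le\inf_{X_n}J\le\min_XJ+\frac{L^2}{4}\lambda_n^* .
\]
\end{corollary}

\begin{proof}
Put $a=\|x-x_n\|$. As $x-x_n\in X_n^\perp$, we have
$\|u-u_n\|\le\sqrt{\lambda_n^*}\,a$, and the theorem gives the first claim. For
the second we use Li's comparison. Since $\|x_n\|^2=\|x\|^2-a^2$, the point
$x_n$ lies in $B$, and
\[
J(x_n)-J(x)\le L\sqrt{\lambda_n^*}\,a-a^2\le\frac{L^2}{4}\lambda_n^* .
\qedhere
\]
\end{proof}

Since Eq.~\eqref{e:slope} holds in every direction, it also improves the rate
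for each fixed minimizer.

\begin{corollary}\label{co:rate}
In the setting of Theorem~\ref{th:main}, the coefficients $\xi_k=\ip{x}{e_k}$
satisfy $\sum_{k}\xi_k^2/\lambda_k\le L^2/4$. Consequently
$\|x-x_n\|=o(\sqrt{\lambda_n^*})$ and $\|u-u_n\|=o(\lambda_n^*)$ as
$n\to\infty$.
\end{corollary}

\begin{proof}
By homogeneity, Eq.~\eqref{e:slope} holds for all $v\in X$. For
$v=\sum_{k\le m}(\xi_k/\lambda_k)e_k$ it reads $2s_m\le L\sqrt{s_m}$, where
$s_m=\sum_{k\le m}\xi_k^2/\lambda_k$. Thus $s_m\le L^2/4$ for all $m$. The
rates follow from
$\|x-x_n\|^2\le\lambda_n^*\sum_{k>n}\xi_k^2/\lambda_k$ and
$\|u-u_n\|\le\sqrt{\lambda_n^*}\,\|x-x_n\|$.
\end{proof}

Finally, we check that the constants cannot be lowered and that the lower bound
on $\Phi$ cannot be omitted.

\begin{example}\label{ex:sharp}
Given $n$ and $L>0$, choose $j>n$ with $\lambda_j=\lambda_n^*$. The function
$\Phi(u)=L\,|L\lambda_j-\ip{u}{e_j}|$ is non-negative and $L$-Lipschitz. Put
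$x=\frac L2\sqrt{\lambda_j}\,e_j$. For all $z\in X$,
\[
J(z)\ge L^2\lambda_j-L\sqrt{\lambda_j}\ip{z}{e_j}+\|z\|^2
=\tfrac34L^2\lambda_j+\|z-x\|^2,
\]
with equality at $z=x$. So $x$ is the minimizer, $x_n=0$, and
$\min_XJ=\frac34L^2\lambda_j$, whereas $\inf_{X_n}J=L^2\lambda_j$. The
constants $L/2$ and $L^2/4$ in Theorem~\ref{th:main} and Corollary~\ref{co:u}
are therefore attained.
\end{example}

\begin{example}\label{ex:lower}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ at each positive integer $m$, and
zero outside the intervals $|s-m|\le e^{-(m+1)^2}$. Define
\[
\Phi(u)=-s^2\chi(s),\qquad s=\ip{u}{e_2}/\sqrt{\lambda_2}.
\]
This function is Lipschitz on bounded sets. It also defines a posterior, since
$s$ is standard normal under $\mu_0$ and so
$\int e^{-\Phi}\,d\mu_0\le1+2\sum_me^{-(m+1)^2/2}<\infty$. However, $J\ge0$ and
$J(me_2)=0$ for every $m$. Each $x=me_2$ is thus a minimizer with
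$\|x-x_1\|=m$, and no bound can hold uniformly over the minimizers.
\end{example}

\section{Concluding remarks}
Li's bound on the K-L truncation error is the first-order optimality
condition~\eqref{e:slope}, restricted to the discarded directions. Proving it in
this form requires no subdifferential calculus, covers local minimizers in the
same ball, and gives the optimal constant.

\end{document}
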